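# Causal Discovery with Few Tests Must Flip Its Conclusions Exponentially Often

Claude

*Autonomous unpublished manuscript*

## Abstract

As its sample grows, a consistent causal discovery algorithm may report $X\to Y$, then $Y\to X$, then $X\to Y$ again. Some of these flips are unavoidable, but an algorithm that runs every conditional independence (CI) test on $n$ variables can limit them to $O(n^2)$. Recent algorithms save almost all of these tests by using colliders to skip dense parts of the graph. In this paper, we determine what such savings cost in flips. We consider a class of DAGs that can be learned with $O(n^3)$ tests. We show that every constraint-based algorithm that handles this class with $q$ tests flips $2^{\Omega(n/\log nq)}$ times on some faithful distribution over binary variables, whichever consistent test it uses. Moreover, we introduce Layering with Audited Collider Checks (LACC), which attains this bound up to the constant in the exponent. Polynomially many tests therefore force $2^{\Theta(n/\log n)}$ flips, and polynomially many flips require $2^{\Theta(n/\log n)}$ tests.

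## 1. Introduction

Constraint-based causal discovery orients edges using the outcomes of CI tests. A weak dependence can go unnoticed in a small sample, and its later detection can reverse an edge elsewhere in the graph. Kelly and Mayo-Wilson (2010) proved that every consistent method is subject to such *flips*, and proposed judging methods by how rarely they retract their conclusions. The known bounds are polynomial. A graph with $k$ isolated variables can force $k$ flips, and a learner that sees every detected dependence needs at most $\binom n2$ mind changes (Schulte et al., 2007).

There are $\binom n2 2^{n-2}$ CI statements, so practical algorithms test a few and deduce the rest. Kelly and Mayo-Wilson found in simulations that the PC algorithm retracts more than its conservative variant, and they attributed this to the deductions by which PC saves tests. Their analysis does not say whether this is a defect of PC or a price that every economical algorithm must pay. To our knowledge, the question has remained open.

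Meanwhile, the possible savings have grown. Gupta et al. (2023) introduced the *Eager Collider Check* (ECC): after finding $A\perp B\mid\mathbf S$, add one more node to $\mathbf S$ and see whether a dependence appears. This yields ancestral information without exploring the dense regions in between. Related checks recover many dense DAGs with polynomially many tests (Shiragur et al., 2024; Franquesa Monés et al., 2026).

In this work, we show that the price is unavoidable, and we determine it. We study *layered DAGs*, which are dense but can be learned with $O(n^3)$ tests using ECCs. Let $\mathrm{Flip}(n,q)$ be the minimax expected number of flips of one edge, among algorithms that use $q$ tests on this class. We prove that

$$\mathrm{Flip}(n,q)=2^{\Theta(n/\log q)}\qquad\text{for } n^4\le q\le 2^{n/\log n}.$$

For the upper bound, we introduce LACC (Sec. 4). It builds the graph with ECCs and then audits a tunable family of conditioning sets. A potential argument bounds its flips (Sec. 4.1).

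For the lower bound, we use ECCs in reverse (Sec. 4.2). We plant dependences that appear only when specific nodes are added to the conditioning set, and we place them so that a fast algorithm is led through all states of a binary counter. The last bit of the counter is the direction of the edge. The bound holds for randomized algorithms and for every consistent CI test.

## 2. Related Work

Several works study how causal conclusions change with the sample size. Robins et al. (2003) showed that faithfulness does not give uniform consistency. Kelly and Mayo-Wilson (2010) forced repeated flips by moving along a chain of nested DAG models, and we use their device of successively smaller perturbations. Schulte et al. (2007) determined the mind-change complexity of learning the whole equivalence class from a stream of dependences. They also showed that the fastest optimal learner is NP-hard to compute. These works do not restrict the number of tests. Moreover, nested DAG models cannot give more than $\binom n2$ flips, so our construction must use non-nested ones.

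Other works reduce the number of tests. The ECC of Gupta et al. (2023) is an instance of the minimal-dependence rule studied by Claassen and Heskes (2011). Shiragur et al. (2024) grow an ancestral set of nodes, as the first phase of LACC does, and recover fully identifiable DAGs with polynomially many tests. Franquesa Monés et al. (2026) extend this to DAGs whose equivalence classes have bounded undirected cliques. These guarantees concern a single run with correct test outcomes.

A third line of work spends additional tests on reliability. Examples are Conservative PC (Ramsey et al., 2006), the faithfulness checks of Gupta et al. (2023), and the error-controlling algorithm of Jahn et al. (2026). Our audit is in this spirit, and we prove that its rate of exchange is optimal. Finally, counting changes along a monotone sequence of inputs goes back to Markov (1958), and binary counters are a familiar source of exponential lower bounds (e.g., Friedmann, 2009).

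## 3. Preliminaries

Let $\mathbf V$ be a set of $n$ binary variables containing $X$ and $Y$. A *statement* $(A,B\mid\mathbf S)$ consists of two distinct nodes and a set containing neither. We write $\mathbf R=\mathbf V\setminus(\mathbf S\cup\{A,B\})$ for the remaining nodes. A distribution is *faithful* to a DAG if the statements that are independent in it are exactly those that are d-separated (Spirtes et al., 2000).

**Definition 1 (Layered DAG).** A layered DAG is an ordered partition $(\mathbf L_1,\dots,\mathbf L_r)$ of $\mathbf V$ into layers of size at least two. Each node has an edge to every node in every later layer, and there are no other edges. Its *prefixes* are $\mathbf P_i=\mathbf L_1\cup\dots\cup\mathbf L_i$, with $\mathbf P_0=\emptyset$.

Every edge of a layered DAG belongs to an unshielded collider, so every orientation is identifiable.

**Proposition 1.** *In a layered DAG, $A\perp B\mid\mathbf S$ iff, for some $i$, we have $A,B\in\mathbf L_i$ and $\mathbf P_{i-1}\subseteq\mathbf S\subseteq\mathbf P_i$.*

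*Proof.* Nodes in different layers are adjacent, so let $A,B\in\mathbf L_i$. An earlier node outside $\mathbf S$ is an unblocked common parent. A later node in $\mathbf S$ is an open collider. If neither exists, then $\mathbf S$ contains the parents of $A$, and $\mathbf S\cup\{B\}$ contains no descendant of $A$. This gives d-separation. ∎

A *CI test* labels each statement dependent or independent, given the first $N$ i.i.d. samples. It is *consistent* if its error probability tends to zero for every statement and every distribution on $\{0,1\}^{\mathbf V}$.

A *constraint-based algorithm* adaptively queries statements and sees only their labels. It reports $X\to Y$, $Y\to X$, or non-adjacency, or it abstains. It may be randomized. As is usual, the same algorithm is run from scratch at each sample size.

**Definition 2 (Efficiency).** An algorithm is *$q$-efficient* if, given the d-separation oracle of any layered DAG, it makes at most $q$ queries and is correct with probability at least $9/10$. Its behavior on other inputs is unrestricted.

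**Definition 3 (Flips).** List the outputs at $N=1,2,\dots$ and delete all entries other than $X\to Y$ and $Y\to X$. A *flip* is a change between consecutive remaining entries.

For a given algorithm and test, take the supremum of the expected number of flips over distributions faithful to a layered DAG. We define $\mathrm{Flip}(n,q)$ as the infimum of this quantity over $q$-efficient algorithms and consistent tests.

## 4. Layering with Audited Collider Checks (LACC)

In this section, we present LACC and prove its correctness (Thm. 1). We then bound its flips (Sec. 4.1) and show that no algorithm does substantially better (Sec. 4.2). Longer proofs are in the appendices.

LACC has two phases (Fig. 1). The first finds one independent pair per layer and completes the layer with ECCs. The second audits the conditioning sets that cut a layer into two parts whose sizes have a small product.

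> **Input:** audit parameter $c\ge1$. Start with $\mathbf P=\emptyset$.
>
> 1. While $\mathbf P\ne\mathbf V$:
>    - Find $A,B\notin\mathbf P$ with $A\perp B\mid\mathbf P$. If there is no such pair, abstain.
>    - **ECC:** the next layer consists of $A$, $B$, and every other $Z\notin\mathbf P$ with $A\perp B\mid\mathbf P\cup\{Z\}$. Add this layer to $\mathbf P$.
> 2. Let $\mathcal G$ be the resulting layered DAG.
> 3. **Audit:** for every layer $\mathbf L_i$ and every $\mathbf T\subseteq\mathbf L_i$ with $|\mathbf T|\cdot|\mathbf L_i\setminus\mathbf T|\le c^2$, test all statements with conditioning set $\mathbf P_{i-1}\cup\mathbf T$. If any outcome disagrees with $\mathcal G$, abstain.
> 4. Output $\mathcal G$ and its relation between $X$ and $Y$.
>
> *Figure 1: The LACC algorithm.*

**Example 1.** Consider the layered DAGs

$$\mathcal G_0=(\{V_1,V_2,V_3,X\},\{Y,V_4,V_5,V_6\}),$$
$$\mathcal G_1=(\{V_1,V_2\},\{Y,V_4\},\{V_3,X\},\{V_5,V_6\}).$$

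They orient $X\text{–}Y$ in opposite ways. Only two independences of $\mathcal G_1$ fail in $\mathcal G_0$, namely $(Y,V_4\mid\{V_1,V_2\})$ and $(V_3,X\mid\{V_1,V_2,Y,V_4\})$. Suppose that the test outcomes match $\mathcal G_0$ except on these two statements. With $c=1$, LACC queries neither and outputs $\mathcal G_0$. It then flips if later outcomes match $\mathcal G_1$. With $c=2$, it audits $\mathbf T=\{V_1,V_2\}$ and abstains.

**Theorem 1 (Correctness).** *LACC makes at most $n^3e^{2c}$ queries. Given the oracle of a layered DAG, it outputs that DAG.*

*Proof.* Suppose $\mathbf P=\mathbf P_{i-1}$. By Prop. 1, the independent pairs outside $\mathbf P$ are the pairs in $\mathbf L_i$, and adding $Z$ creates a dependence iff $Z$ is in a later layer. So all layers are found, and the audit passes.

Step 1 makes at most $n^3/2$ queries. Since $\ln(1+y)\le\sqrt y$, for $a,b\ge1$ we have

$$\binom{a+b}{a}\le(1+b/a)^a(1+a/b)^b\le e^{2\sqrt{ab}}.$$

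The audit therefore uses at most $\sum_i(|\mathbf L_i|+1)e^{2c}\le\frac32ne^{2c}$ conditioning sets, with at most $n^2/2$ queries each. The total is at most $n^3e^{2c}$. ∎

### 4.1 Flips made by LACC

We first consider evidence that only accumulates, meaning that a statement labeled dependent keeps that label. We say that $\mathcal H$ *refines* $\mathcal G$ if every prefix of $\mathcal G$ is a prefix of $\mathcal H$.

**Proposition 2 (Refinement or escape).** *Suppose that the evidence accumulates, and that LACC outputs $\mathcal G$, with prefixes $\mathbf P_i$, and later outputs $\mathcal H$. Then either $\mathcal H$ refines $\mathcal G$, or it* escapes *in the following sense. For some $i$, the sets $\mathbf P_0,\dots,\mathbf P_{i-1}$ are prefixes of $\mathcal H$, and so is a set $\mathbf Q$ with*

$$\mathbf P_{i-1}\subset\mathbf Q\subset\mathbf P_i,\qquad|\mathbf Q\setminus\mathbf P_{i-1}|\cdot|\mathbf P_i\setminus\mathbf Q|>c^2.$$

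*Proof.* We move through the prefixes $\mathbf Q$ of $\mathcal H$, starting from $\emptyset$. We maintain that $\mathbf P_{i-1}\subseteq\mathbf Q\subsetneq\mathbf P_i$ and that $\mathbf P_0,\dots,\mathbf P_{i-1}$ are prefixes of $\mathcal H$.

If the product above exceeds $c^2$, we have an escape. Otherwise, both runs audited $\mathbf Q$. Take $A,B$ in the layer of $\mathcal H$ that follows $\mathbf Q$. The statement $(A,B\mid\mathbf Q)$ was labeled independent in the later run, and hence in the earlier run. So it holds in $\mathcal G$, and $A,B\in\mathbf L_i$ by Prop. 1.

Thus the next prefix of $\mathcal H$ is contained in $\mathbf P_i$. If it equals $\mathbf P_i$, we increment $i$. If we reach $\mathbf V$ without an escape, $\mathcal H$ refines $\mathcal G$. ∎

**Proposition 3 (Few escapes).** *While the evidence accumulates, there are at most $e^{2n/c}-1$ escapes between consecutive output DAGs.*

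*Proof sketch.* An escape can rearrange everything after $\mathbf Q$, but it permanently uses up part of an earlier layer. We assign each layer a potential that decays exponentially with its position. Refinements do not increase the total, and each escape lowers it by at least one (Appendix A). ∎

Ordinary tests can reject a statement and accept it later. A test based on confidence sequences (Darling and Robbins, 1967) rarely does so.

**Proposition 4.** *There is a consistent CI test with the following property. Under every distribution, the sample sizes split into consecutive intervals, at most two in expectation, within each of which the evidence accumulates.*

**Theorem 2 (Upper bound).** *With the test of Prop. 4, LACC makes at most $n\,e^{2n/c}$ flips in expectation under every distribution.*

*Proof.* Within one interval, the escapes split the output DAGs into at most $e^{2n/c}$ sequences of refinements. Each proper refinement adds a layer, so each sequence contains at most $n/2$ DAGs. Multiply by the expected number of intervals. ∎

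### 4.2 Flips forced on every algorithm

We now show that an algorithm with a limited budget cannot prevent the escapes.

**Theorem 3 (Lower bound).** *Let $m=\lceil\log_2(nq)\rceil$ and $k=\lfloor n/(12m)\rfloor$. For every $q$-efficient algorithm and every consistent CI test, there is a binary distribution, faithful to a layered DAG, under which the expected number of flips is at least $2^{k-1}-1$.*

We may assume $k\ge1$, which implies $m\ge4$. The construction nests $k$ copies of Example 1.

Fix disjoint sets $\mathbf E_j,\mathbf F_j$ of size $2m$ for $j=1,\dots,k$, and call $\mathbf E_j\cup\mathbf F_j$ *level $j$*. Mark nodes $X_j\in\mathbf E_j$ and $Y_j\in\mathbf F_j$, with $X_k=X$ and $Y_k=Y$. Let $\mathbf W$ be the union of the levels and let $\mathbf C=\mathbf V\setminus\mathbf W$. Then $|\mathbf C|\ge2|\mathbf W|$.

A *split* of level $j$ divides $\mathbf E_j$ into halves $\mathbf E_j^\circ,\mathbf E_j'$ and $\mathbf F_j$ into halves $\mathbf F_j^\circ,\mathbf F_j'$, with $X_j\in\mathbf E_j'$ and $Y_j\in\mathbf F_j'$. Given a split of each level and a string $\sigma\in\{0,1\}^k$, let $\Lambda_{k+1}$ be the empty list and define

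$$\Lambda_j=\begin{cases}(\mathbf E_j,\ \Lambda_{j+1},\ \mathbf F_j)&\text{if }\sigma_j=0,\\ (\mathbf E_j^\circ,\ \mathbf F_j',\ \Lambda_{j+1},\ \mathbf E_j',\ \mathbf F_j^\circ)&\text{if }\sigma_j=1.\end{cases}$$

Let $\mathcal G_\sigma$ be the layered DAG $(\mathbf C,\Lambda_1)$. It contains $X\to Y$ if $\sigma_k=0$ and $Y\to X$ if $\sigma_k=1$. We order strings lexicographically, so the direction alternates between consecutive strings.

**Definition 4 (Concealed statement).** A statement $(A,B\mid\mathbf S)$ is *concealed at $\sigma$* if, for some $j$ with $\sigma_j=0$, either

- $\mathbf E_j^\circ\subseteq\mathbf S$ and $\mathbf E_j'\subseteq\mathbf R$; or
- $\mathbf F_j'\subseteq\mathbf S$ and $\mathbf F_j^\circ\subseteq\mathbf R$.

To query a concealed statement, an algorithm must guess half of a split that $\mathcal G_\sigma$ does not reveal. On all other statements, one faithful distribution can imitate every $\mathcal G_\sigma$ in turn.

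**Proposition 5 (Realization).** *Fix the splits, a consistent CI test, and $\eta>0$. There are a distribution $\mathbb P^*$ faithful to $\mathcal G_{1\cdots1}$ and sample sizes $N_\sigma$, increasing in $\sigma$, with the following property. For each $\sigma$, with probability greater than $1-\eta$ under $\mathbb P^*$, the test at size $N_\sigma$ agrees with $\mathcal G_\sigma$ on every statement not concealed at $\sigma$.*

*Proof sketch.* We build small distributions whose dependence is switched on by conditioning on some nodes and switched off by conditioning on others. Every unconcealed dependence of $\mathcal G_\sigma$ is produced by such a gadget that is Markov to all $\mathcal G_\tau$ with $\tau\ge\sigma$. The nodes in $\mathbf C$ select which gadget is in use. We activate the gadgets in the order of $\sigma$, with rapidly decreasing strengths (Appendix B). ∎

*Proof of Theorem 3.* Choose the splits independently and uniformly. Each of $\mathbf E_j'$ and $\mathbf F_j'$ has $\binom{2m-1}{m-1}\ge2^{m-1}$ possible values.

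Fix $\sigma$. The DAG $\mathcal G_\sigma$ does not depend on the splits of the levels with $\sigma_j=0$. Condition on the other splits and on the algorithm's coins. The run on the oracle of $\mathcal G_\sigma$ is then a fixed list of at most $q$ statements. For each statement and level, each condition in Definition 4 holds for at most one value of the corresponding half. So the probability that the run queries a concealed statement is at most

$$q\cdot2k\cdot2^{1-m}\le\frac{4k}{n}\le\frac1{3m}<\frac1{10}.$$

Hence we can fix splits for which this probability, taken over the coins and averaged over $\sigma$, is below $1/10$. Apply Prop. 5 with $\eta=1/20$.

At size $N_\sigma$, the algorithm reports the direction in $\mathcal G_\sigma$ unless one of three events occurs:

1. The agreement in Prop. 5 fails.
2. The oracle run with the same coins queries a concealed statement.
3. That oracle run is incorrect.

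The expected number of strings with such a failure is at most $(\frac1{20}+\frac1{10}+\frac1{10})2^k=2^{k-2}$. Each of the $2^k-1$ pairs of consecutive strings yields a flip unless one of its members fails, and each failure affects at most two pairs. The expected number of flips is therefore at least $2^k-1-2^{k-1}$. ∎

Taking $c=\frac12\ln(q/n^3)$ in Thms. 1 and 2 gives the trade-off.

**Corollary 1.** *For $q\ge e^2n^3$,*

$$2^{\lfloor n/(12\lceil\log_2nq\rceil)\rfloor-1}-1\ \le\ \mathrm{Flip}(n,q)\ \le\ n\exp\!\left(\frac{4n}{\ln(q/n^3)}\right).$$

*In particular, $\mathrm{Flip}(n,q)=2^{\Theta(n/\log q)}$ for $n^4\le q\le2^{n/\log n}$. The smallest possible value of $\max\{q,\mathrm{Flip}(n,q)\}$ is $2^{\Theta(\sqrt n)}$.*

**Remark 1 (Existing algorithms).** The lower bound applies to any algorithm that is efficient on a class containing the layered DAGs. Since layered DAGs are fully identifiable, the algorithms of Shiragur et al. (2024) and Franquesa Monés et al. (2026) can be made to flip $2^{\Omega(n/\log n)}$ times.

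Allowing tests between sets of variables does not help. By the chain rule, such a statement is a conjunction of at most $n^2$ single-node statements, so the proof applies with $n^2q$ in place of $q$.

**Remark 2 (Scope).** Suppose that a deterministic algorithm draws all its queries from a fixed pool of $M$ statements. Then it changes its output at most $M$ times while the evidence accumulates. Algorithms with bounded conditioning sets, which suffice for sparse graphs, therefore avoid the exponential bound. The trade-off arises on dense graphs, where an efficient algorithm must choose large conditioning sets adaptively.

## 5. Conclusion

We have shown that saving CI tests has an unavoidable cost in the stability of causal conclusions. On layered DAGs, the logarithms of the number of tests and the number of flips have an optimal product of order $n$, and ECCs followed by an audit attain it.

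Our results have three limitations. The matching upper bound is proved only for layered DAGs. The lower bound concerns algorithms that are rerun from scratch, and does not cover a learner that accumulates an exhaustive audit across sample sizes. Finally, the hard distributions have exponentially many parameters and may require very large samples. Whether the same trade-off holds for linear Gaussian models remains open.

## Appendix A. Omitted proofs for the upper bound (Sec. 4.1)

### Proof of Proposition 3

Let $\beta=e^{2/c}$. For integers $0\le a<b\le n$, let $g(a,b)$ be the maximum of $\sum_{r=1}^t\beta^{n-p_r}$ over integer sequences

$$a<p_1<\dots<p_t<p_{t+1}=b\quad\text{with}\quad(p_r-a)(p_{r+1}-p_r)>c^2\ \text{ for all }r\le t.$$

We allow $t=0$, so $g\ge0$. This function has three properties.

**(i)** *If $a<p<b$, then $g(a,p)+g(p,b)\le g(a,b)$.* Concatenate the two maximizing sequences, omitting $p$. No factor in any constraint decreases.

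**(ii)** *If $a<p<b$ and $(p-a)(b-p)>c^2$, then $g(a,p)+\beta^{n-p}\le g(a,b)$.* Extend the maximizing sequence for $(a,p)$ by $b$.

**(iii)** *We have $g(a,n)\le\beta^{n-a}-1$.* Put $z_r=(p_r-a)/c$, so that $z_{r+1}>z_r+1/z_r$. For every $z>0$,

$$e^{-z}+e^{-1/z}\le\frac1{1+z}+\frac z{1+z}=1.$$

Hence $e^{-2z_r}+e^{-z_{r+1}}\le e^{-z_r}$. Backward induction gives $\sum_{s=r}^{t+1}e^{-2z_s}\le e^{-z_r}\le1$. Take $r=1$ and multiply by $\beta^{n-a}$. The term $s=t+1$ becomes $1$, which proves (iii).

Define $\Phi(\mathcal G)=\sum_i g(|\mathbf P_{i-1}|,|\mathbf P_i|)$. By (i) and (iii), $0\le\Phi\le\beta^n-1$. By (i), refinement does not increase $\Phi$.

Now let $\mathcal H$ escape from $\mathcal G$, and put $a=|\mathbf P_{i-1}|$, $p=|\mathbf Q|$, and $b=|\mathbf P_i|$. Let $\Phi_0$ be the contribution of the first $i-1$ layers of $\mathcal G$. Applying (i), (iii), and (ii) in turn gives

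$$\begin{aligned}\Phi(\mathcal H)&\le\Phi_0+g(a,p)+g(p,n)\\&\le\Phi_0+g(a,p)+\beta^{n-p}-1\\&\le\Phi_0+g(a,b)-1\ \le\ \Phi(\mathcal G)-1.\end{aligned}$$

By Prop. 2, every transition is a refinement or an escape. So there are at most $\beta^n-1$ escapes. ∎

### Proof of Proposition 4

Let $M$ be the number of statements. For each statement, define

$$\theta=\sum_{a,b,s}\big|\mathbb P(a,b,s)\,\mathbb P(s)-\mathbb P(a,s)\,\mathbb P(b,s)\big|.$$

This vanishes iff the statement is independent, and it is uniformly continuous in $\mathbb P$. Let $\hat\theta_N$ be its value at the empirical distribution. By Hoeffding's inequality, there are radii $r_N\to0$, not depending on $\mathbb P$, with

$$\Pr(|\hat\theta_N-\theta|>r_N)\le\frac1{MN(N+1)}.$$

Call such an event a *miss*. The expected number of misses, over all statements and sample sizes, is at most one.

Set $\ell_0=0$. If $\hat\theta_N+r_N<\ell_{N-1}$, *reset* $\ell_N=0$. Otherwise, set $\ell_N=\max\{\ell_{N-1},\hat\theta_N-r_N\}$. The test reports dependence iff $\ell_N>0$. This is a function of the first $N$ samples.

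At a reset, $\ell_{N-1}=\hat\theta_{N'}-r_{N'}$ for some $N'<N$ after the previous reset. At least one of $N'$ and $N$ is a miss, since otherwise $\ell_{N-1}\le\theta\le\hat\theta_N+r_N$. So there are no more resets than misses. The evidence accumulates between resets, which gives at most two intervals in expectation.

Almost surely there are finitely many misses, and hence finitely many resets. If $\theta>0$, then eventually $\ell_N\ge\theta-2r_N>0$. If $\theta=0$, then $\ell_N$ cannot increase after the last miss. Any positive value is eventually reset, because $\hat\theta_N+r_N\le2r_N\to0$. Thus the test is consistent. ∎

## Appendix B. Omitted proofs for the lower bound (Sec. 4.2)

### B.1 Collider gadgets

A *gadget* is a pair $(\mathbf U,\mathbf K)$ of disjoint nonempty subsets of $\mathbf W$. For a strength $\varepsilon\in[0,1)$, its law on $\{0,1\}^{\mathbf W}$ is defined as follows.

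- Draw $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ and set every node of $\mathbf U$ to $\xi$.
- Given $\xi$, draw the values $z\in\{0,1\}^{\mathbf K}$ with probability $2^{-|\mathbf K|}\big(1+(\xi-\varepsilon)(-1)^{\sum_i z_i}\big)$.
- Set all other nodes to zero.

At $\varepsilon=0$, the nodes are mutually independent. We use three properties of a gadget.

- It *fits* $\mathcal G_\tau$ if $\mathbf U$ has a unique earliest node, $\mathbf K$ has a unique latest node, and these two nodes lie in different layers.
- It is *safe from $\sigma$* if it fits $\mathcal G_\tau$ for every $\tau\ge\sigma$.
- It *triggers* $(A,B\mid\mathbf S)$ if, possibly after exchanging $A$ and $B$, we have $A\in\mathbf U\subseteq\mathbf R\cup\{A\}$ and $B\in\mathbf K\subseteq\mathbf S\cup\{B\}$.

**Lemma 1.** *If a gadget fits $\mathcal G_\tau$, its law is Markov to the subgraph of $\mathcal G_\tau$ on $\mathbf W$. If it triggers $(A,B\mid\mathbf S)$ and $\varepsilon>0$, then $A$ and $B$ are dependent given $\mathbf S\cap\mathbf W$.*

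*Proof.* The marginal law of $\mathbf K$ is uniform, because $\mathbb E[\xi-\varepsilon]=0$. Every proper subset of $\mathbf K$ is uniform and independent of $\xi$.

Let $U_0$ be the earliest node of $\mathbf U$ and $K_0$ the latest node of $\mathbf K$. If $U_0$ precedes $K_0$, generate $U_0$ and the nodes of $\mathbf K\setminus\{K_0\}$ independently, and generate $K_0$ from them. Otherwise, generate the nodes of $\mathbf K$ independently, and generate $U_0$ from them. In both cases, the other nodes of $\mathbf U$ copy $U_0$. Each node depends only on strictly earlier layers, which proves the first claim.

For the second claim, $\mathbf S\cap\mathbf W$ consists of $\mathbf K\setminus\{B\}$ and constants. Given these, $A=\xi$ is still $\mathrm{Bernoulli}(\varepsilon)$. The probability that $B=0$ given also $\xi$ is $\frac12(1\pm(\xi-\varepsilon))$, which depends on $\xi$. ∎

**Lemma 2.** *Let $A,B\in\mathbf W$ and $\mathbf C\subseteq\mathbf S$. If $(A,B\mid\mathbf S)$ is d-connected in $\mathcal G_\sigma$ and not concealed at $\sigma$, then it is triggered by a gadget that is safe from $\sigma$.*

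*Proof.* Every layer in $\mathbf W$ is contained in one of the sets $\mathbf E_j,\mathbf F_j$. If $A$ and $B$ lie in different such sets, the gadget $(\{A\},\{B\})$ works.

Otherwise, we may assume $A,B\in\mathbf E_i$. Indeed, the definitions and the criterion of Prop. 1 are unchanged if we reverse the layers in $\mathbf W$ and make three exchanges: $\mathbf E_j$ with $\mathbf F_j$ (including their halves and marked nodes), $\mathbf S\cap\mathbf W$ with $\mathbf R$, and $\mathbf U$ with $\mathbf K$.

Call a level $h<i$ *aligned* if its nodes that precede $\Lambda_{h+1}$ in $\mathcal G_\sigma$ lie in $\mathbf S$ and its other nodes lie in $\mathbf R$. Let $j$ be the first level $h<i$ that is not aligned, or $j=i$ if there is none. Call $\tau\ge\sigma$ *close* if it agrees with $\sigma$ in all positions before $j$.

**Reduction to close strings.** Suppose that a gadget $(\mathbf U_0,\mathbf K_0)$ lies in levels $\ge j$, triggers the statement, and fits $\mathcal G_\tau$ for every close $\tau$. Let $J=\{h<j:\sigma_h=0\}$, and set

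$$\mathbf U=\mathbf U_0\cup\{Y_h:h\in J\},\qquad\mathbf K=\mathbf K_0\cup\{X_h:h\in J\}.$$

Alignment gives $Y_h\in\mathbf R$ and $X_h\in\mathbf S$, so $(\mathbf U,\mathbf K)$ also triggers the statement.

For close $\tau$, each added $Y_h$ follows $\mathbf U_0$ and each added $X_h$ precedes $\mathbf K_0$. So the gadget still fits $\mathcal G_\tau$.

Any other $\tau\ge\sigma$ first differs from $\sigma$ at some $h\in J$, where $\tau_h=1$. In $\mathcal G_\tau$, the node $Y_h$ precedes all levels $>h$. Each $Y_{h'}$ with $h'\in J$ and $h'<h$ follows level $h$. Thus $Y_h$ is the unique earliest node of $\mathbf U$. Likewise, $X_h$ is the unique latest node of $\mathbf K$, and it lies in a different layer. Hence $(\mathbf U,\mathbf K)$ is safe from $\sigma$.

It remains to find $(\mathbf U_0,\mathbf K_0)$. Call a node $Z$ in a level $\ge j$ a *witness* in either of two situations:

- $Z\in\mathbf R$, and $Z$ precedes $A$ and $B$ for every close $\tau$. Then $(\{A,Z\},\{B\})$ works.
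- $Z\in\mathbf S$, and $Z$ follows $A$ and $B$ for every close $\tau$. Then $(\{A\},\{B,Z\})$ works.

**Case 1: $\sigma_j=1$.** Every close $\tau$ has $\tau_j=1$. So the position of a node of level $j$ relative to any node of a level $\ge j$ is the same as in $\mathcal G_\sigma$.

If $j<i$, a node that violates alignment at level $j$ is a witness. If $j=i$ and $A,B$ lie in different layers, then $(\{A\},\{B\})$ works. If $j=i$ and they share a layer, Prop. 1 gives an earlier node in $\mathbf R$ or a later node in $\mathbf S$. This node is neither in $\mathbf C$ nor in an aligned level, so it is a witness.

**Case 2: $\sigma_j=0$ and $j<i$.** Any node of $\mathbf E_j^\circ\cap\mathbf R$ or $\mathbf F_j^\circ\cap\mathbf S$ is a witness. So assume $\mathbf E_j^\circ\subseteq\mathbf S$ and $\mathbf F_j^\circ\subseteq\mathbf R$.

Since the statement is not concealed, there are nodes $Z_1\in\mathbf E_j'\cap\mathbf S$ and $Z_2\in\mathbf F_j'\cap\mathbf R$. Since level $j$ is not aligned, one of the following holds.

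- There is a node $Z\in\mathbf E_j'\cap\mathbf R$. Take $(\{A,Z,Z_2\},\{B\})$. The unique earliest node of the first set is $Z$ if $\tau_j=0$ and $Z_2$ if $\tau_j=1$. In both cases it precedes $B$.
- There is a node $Z\in\mathbf F_j'\cap\mathbf S$. Take $(\{A\},\{B,Z,Z_1\})$. The unique latest node of the second set is $Z$ if $\tau_j=0$ and $Z_1$ if $\tau_j=1$. In both cases it follows $A$.

**Case 3: $\sigma_j=0$ and $j=i$.** Here $A$ and $B$ share the layer $\mathbf E_i$, and all earlier nodes lie in $\mathbf S$. By Prop. 1 and alignment, some $Z\in\mathbf S$ lies in $\mathbf F_i$ or in a level $>i$.

Any node of $\mathbf F_i^\circ\cap\mathbf S$ is a witness, so assume $\mathbf F_i^\circ\subseteq\mathbf R$. Since the statement is not concealed, there is a node $Z_2\in\mathbf F_i'\cap\mathbf R$. If exactly one of $A,B$ lies in $\mathbf E_i^\circ$, name it $A$. Take $(\{A,Z_2\},\{B,Z\})$.

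- If $\tau_i=0$, the two extreme nodes are $A$ and $Z$.
- If $\tau_i=1$ and $A\in\mathbf E_i^\circ$, the earliest node of the first set is $A$. The nodes $B$ and $Z$ lie in different layers, and the later of them follows $\mathbf E_i^\circ$.
- If $\tau_i=1$ and $A\in\mathbf E_i'$, then $B\in\mathbf E_i'$ as well. The two extreme nodes are $Z_2$ and $B$.

In each case, the extreme nodes are unique and lie in different layers. ∎

### B.2 Combining the gadgets

Assign two nodes $C_Z,C_Z'\in\mathbf C$ to each $Z\in\mathbf W$, all distinct. A configuration of $\mathbf C$ *names* the pair $\mathbf U=\{Z:C_Z=1\}$, $\mathbf K=\{Z:C_Z'=1\}$. The configuration is *free* if this pair is not a gadget.

For a vector $\boldsymbol\varepsilon$ with one strength per gadget, define $\mathbb P_{\boldsymbol\varepsilon}$ as follows.

- The nodes of $\mathbf C$ are independent Bernoulli variables.
- Given a configuration that names a gadget, $\mathbf W$ follows the law of that gadget.
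- Given a free configuration, the nodes of $\mathbf W$ are independent Bernoulli variables, with parameters specific to that configuration.

We call the Bernoulli parameters in the first and third items the *background parameters*. Let $\mathcal B$ be the layered DAG $(\mathbf C,\mathbf W)$.

**Lemma 3.** *The background parameters can be chosen in $(0,1)$ so that every statement d-connected in $\mathcal B$ is dependent under $\mathbb P_{\mathbf 0}$.*

*Proof.* Fix such a statement. Its independence is equivalent to the vanishing of finitely many polynomials in the background parameters. We show that one of them is nonzero at some point of the closed unit cube.

As in Prop. 1, the statement has an open path with at most three nodes. Choose $Z\in\mathbf W$ such that $C_Z$ and $C_Z'$ are not on this path, and set both to one with probability one. Every configuration that occurs is now free, so we can make all nodes off the path constant. On the path, we proceed as follows.

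- If it is an edge, the child copies a fair parent.
- If it has a common parent, both endpoints copy that fair parent.
- If it has a common child, that child is the parity of the two fair endpoints.

In each case the statement is dependent, so one of its polynomials is not identically zero. Finitely many nonzero polynomials are simultaneously nonzero at some point of the open unit cube. ∎

### Proof of Proposition 5

Fix background parameters as in Lemma 3. Dependence is an open condition. So there is a relatively open neighborhood $\mathcal O$ of $\mathbf 0$, in the space of strength vectors, on which the conclusion of Lemma 3 holds for $\mathbb P_{\boldsymbol\varepsilon}$.

Call $\boldsymbol\varepsilon\in\mathcal O$ *suited to $\sigma$* if its positive entries are exactly those of the gadgets safe from $\sigma$. We claim that $\mathbb P_{\boldsymbol\varepsilon}$ then agrees with $\mathcal G_\sigma$ on every statement not concealed at $\sigma$.

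First, given any configuration of $\mathbf C$, the law of $\mathbf W$ is either a product law or the law of a gadget that fits $\mathcal G_\sigma$. The nodes of $\mathbf C$ are independent and are parents of all nodes of $\mathbf W$. By Lemma 1, $\mathbb P_{\boldsymbol\varepsilon}$ is Markov to $\mathcal G_\sigma$.

Next, take an unconcealed statement that is d-connected in $\mathcal G_\sigma$. Suppose that $A,B\in\mathbf W$ and $\mathbf C\subseteq\mathbf S$. By Lemmas 1 and 2, the statement is dependent given some configuration of $\mathbf C$, and every configuration has positive probability. In all other cases, Prop. 1 shows that the statement is d-connected in $\mathcal B$, so it is dependent by the choice of $\mathcal O$. This proves the claim.

We now process the strings in increasing order, starting from the vector $\mathbf 0$. The set of safe gadgets only grows with $\sigma$. At string $\sigma$, we take three steps.

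1. Give the newly safe gadgets positive strengths, small enough that the vector stays in $\mathcal O$. The resulting vector $\boldsymbol\varepsilon^\sigma$ is suited to $\sigma$.
2. Using consistency, choose $N_\sigma$, larger than all earlier sample sizes, such that with probability greater than $1-\eta$ under $\mathbb P_{\boldsymbol\varepsilon^\sigma}$, the test agrees with $\mathcal G_\sigma$ on all statements not concealed at $\sigma$.
3. Shrink $\mathcal O$ to the vectors under which this event has probability greater than $1-\eta$. This probability is continuous in $\boldsymbol\varepsilon$, so $\mathcal O$ remains open. It still contains $\boldsymbol\varepsilon^\sigma$.

Let $\mathbb P^*$ be the distribution obtained at the last string $1\cdots1$. Its strength vector lies in every version of $\mathcal O$, so all the probability bounds hold under $\mathbb P^*$. No statement is concealed at $1\cdots1$, and hence $\mathbb P^*$ is faithful to $\mathcal G_{1\cdots1}$. ∎
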